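# K-FAC Converges from Almost Every Initialization at Width $n+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for natural gradient methods usually keep the Jacobian close to its initial value, which requires a width that grows as the data become ill-conditioned. We show that K-FAC needs no such condition. Consider a fully connected scalar-output network of any depth, with an analytic activation such as tanh or softplus, and any $n$ distinct inputs with any labels. Damp the hidden layers in proportion to the trace of their Fisher block and leave the output layer undamped. If the width is at least $n+1$, then from almost every initialization, at any scale, the K-FAC flow exists for all time and the residual decays at least as fast as $e^{-t}$. A discrete version converges linearly with a step size that does not depend on the conditioning of the data. The flow theorem is false at width $n$. For gradient descent and for exact natural gradient descent it is false at every width, so the block-diagonal approximation has a guarantee that the exact method lacks.

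## 1 Introduction

Natural gradient descent (NGD) [Amari, 1998] and its Kronecker-factored approximation K-FAC [Martens and Grosse, 2015] are meant to make training insensitive to ill-conditioning. Zhang, Martens and Grosse [2019] gave the first proof of this for nonlinear networks. Their rate does not involve the smallest eigenvalue $\lambda_0$ of the Gram matrix, provided that the Jacobian has full row rank at initialization and stays close to its initial value. But the conditioning returns through the width. For a two-layer ReLU network, they need on the order of $n^4/\lambda_0^4$ hidden units for exact NGD, and more for K-FAC. The features of such a network hardly change.

What happens when the Jacobian is free to move? The rate survives as long as the matrix being inverted keeps its rank, so the question is whether training destroys that rank. Arbel et al. [2023] identified this finite-time blow-up as the main obstacle to a theory outside the kernel regime, and excluded it for networks that almost fit the data at initialization. Genericity alone does not settle the question. The singular parameters form a null set, but the natural gradient is unbounded next to this set and can draw an open set of trajectories into it.

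We answer the question for both methods, and the answers differ. Our contributions are as follows.

- We prove that the K-FAC flow reaches zero loss at rate $e^{-t}$ from **almost every initialization**, at any depth and on arbitrary data, once the width is $n+1$ (Theorems 1 and 3). All layers are trained together. There is no assumption on $\lambda_0$, on the initialization scale, or on how far the features move.
- We prove linear convergence in discrete time, with a step size independent of the conditioning when the output layer is updated last (Theorem 2). Under an explicit inequality between width and damping, the weights also converge.
- We show that exact NGD blows up from an open set of initializations at every width $m\ge2$. Gradient flow and fully damped methods are trapped in the same example (Theorem 4).
- We show that $n+1$ cannot be replaced by $n$ (Theorem 5).

## 2 Related Works

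Most global guarantees for gradient descent hold in the kernel regime [Du et al., 2019; Oymak and Soltanolkotabi, 2020]. The same is true for NGD and K-FAC [Zhang et al., 2019; Cai et al., 2019; Karakida and Osawa, 2020] and for Newton's method [Riedl et al., 2026]. These results need either infinite width or a width polynomial in an inverse eigenvalue. Nguyen and Mondelli [2020] need only one layer of width $n$, under conditions on the initialization.

Several recent results leave the kernel regime. Tsipory et al. [2026] control the Gram matrix along Langevin dynamics by a change of measure. They need injected noise and a width that depends on the conditioning, and for deep networks they reach a positive loss floor. Wang [2026] treats almost every initialization, with convergence to a neighborhood of a stationary point. For natural gradient methods the closest work is that of Arbel et al. [2023], described above. We know of no earlier almost-everywhere guarantee for a natural gradient flow on deep nonlinear networks with arbitrary data.

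Treating the output layer by least squares goes back to variable projection [Golub and Pereyra, 1973], and Cyr et al. [2020] alternate such steps with gradient steps. Ishikawa and Karakida [2024] use trace-proportional damping for K-FAC, factor by factor. Benzing [2022] observed in experiments that K-FAC can outperform exact second-order updates. Our results give one precise sense in which it does.

The use of Liouville's formula to show that almost every trajectory misses a thin set comes from mechanics [Saari, 1971; Aizenman, 1978]. Here the vector field is unbounded and the output weights can escape to infinity, which calls for a new volume estimate (Lemma 2). Theorem 4 is built on the duplicated-unit plateaus of Fukumizu and Amari [2000]. Ding et al. [2022] showed that suboptimal local minima persist at every width. The new part of Theorem 4 is the blow-up of exact NGD.

## 3 Convergence Analysis of Block-Diagonal Natural Gradient Descent

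We begin with a generic smooth network $f(\theta,x)=a^\top h(w,x)$, with hidden weights $w\in\mathbb R^D$, output weights $a\in\mathbb R^m$ and $\theta=(w,a)$. Given data $(x_i,y_i)_{i=1}^n$, let $H(w)\in\mathbb R^{n\times m}$ have rows $h(w,x_i)^\top$, and put
$$u=Ha,\qquad r=u-y,\qquad J=\partial u/\partial w .$$
The loss is $\frac12\|r\|^2$; we drop the factor $1/n$ from both the loss and the Fisher matrix. Norms are Euclidean or spectral unless marked $F$ for Frobenius. "Almost every" refers to Lebesgue measure, so it includes probability one under any nondegenerate Gaussian initialization.

The diagonal blocks of the Fisher matrix are $J^\top J$ and $H^\top H$. A block-diagonal method discards the cross terms and replaces the inverse of the first block by a damped approximation $P(\theta)$. Its flow is
$$\dot w=-P(\theta)J^\top r,\qquad \dot a=-H^\dagger r, \tag{1}$$
where $H^\dagger=H^\top(HH^\top)^{-1}$. It is defined outside the closed *singular set*
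$$Z=\{w:\operatorname{rank}H(w)<n\}.$$
A point with $r=0$ and $w\notin Z$ is called a *regular interpolant*.

We use two conditions. Neither refers to the initialization or to the trajectory.

**Condition 1 (Thin singular set).** We have $m\ge n+1$, and $Z$ is covered by countably many smooth embedded submanifolds $N\subset\mathbb R^D$. Each has an integer $s\in\{0,\dots,n-1\}$ such that $\operatorname{rank}H\ge s$ on $N$ and $\operatorname{codim}N\ge m-s$.

This expresses that, once $s$ units span the column space of $H$, each of the other $m-s$ units must satisfy an equation of its own.

**Condition 2 (Relative damping).** The matrix $P$ is symmetric, positive semidefinite and $C^1$ in $\theta$. For some $\gamma,\gamma_0>0$,
$$\|P\|\le\frac1{\gamma_0+\gamma\|J\|_F^2}.$$
For each compact $B\subset\mathbb R^D$ there is a constant $C$ such that
$$\|P\|+\|\partial P/\partial w\|\le\frac{C}{(1+\|a\|)^2}\qquad\text{on }B\times\mathbb R^m .$$

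The hidden block of the Fisher matrix is quadratic in $a$, so this asks the damping to keep pace with the curvature.

**Theorem 1 (Continuous time).** *Let Conditions 1 and 2 hold. For every $y\in\mathbb R^n$ and almost every $\theta(0)$, the flow (1) exists for all $t\ge0$ and*
$$\|u(t)-y\|\le e^{-t}\|u(0)-y\| .$$
*If moreover $m>n+1/\gamma$, then for almost every $\theta(0)$ the weights converge to a regular interpolant.*

For $\gamma>1$, both statements hold at $m=n+1$. The full proof is in Appendix A.

**Proof Sketch.** *The rate is immediate while $w\notin Z$, so the task is to show that $Z$ is not reached. Although $H^\dagger r$ is unbounded, its divergence in $a$ is $\operatorname{tr}(H^\dagger H)=n$. The flow therefore compresses volume only at a bounded rate. At distance $\rho$ from $Z$, the hidden weights move at speed $O(1/\|a\|)$, so halving $\rho$ takes time at least of order $\rho\|a\|$. To reach $Z$ in finite time, this product must become small. Near a piece of $Z$ of rank $s$, there are at least $m-s$ directions in which $w$ is confined to size $\rho$. The bound on the residual leaves at most $m-s$ directions in which $a$ can be large. Hence a small value of $\rho\|a\|$ means a small volume, and the resulting sum over scales converges when $m-s\ge2$.*

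### 3.1 Discrete Time

The volume argument carries over to a constant step size if the output layer is updated after the hidden layers:
$$\begin{aligned}
w(k+1)&=w(k)-\eta\,(PJ^\top r)(\theta(k)),\\
a(k+1)&=a(k)-\eta\,H_{k+1}^\dagger\big(H_{k+1}a(k)-y\big),\qquad H_{k+1}=H(w(k+1)).
\end{aligned}\tag{2}$$

**Theorem 2 (Constant step size).** *Let Conditions 1 and 2 hold, and let $\Theta$ be a bounded open set of initializations. There is $\eta_0\in(0,1)$ such that, for each $0<\eta\le\eta_0$ and almost every $\theta(0)\in\Theta$, the iteration (2) is well defined and*
$$\|u(k)-y\|\le(1-\eta)^k\|u(0)-y\|,\qquad k=0,1,2,\dots$$
*If moreover $(1-\eta)^{m-n}<1-\eta/\gamma$, which always holds for $\gamma>1$, then for almost every $\theta(0)\in\Theta$ the weights converge to a regular interpolant.*

No singular value of $H$ or $J$ has to be bounded from below to choose $\eta_0$. The loss bound is the elementary half of this theorem. The volume estimate is what shows that the features do not degenerate in the limit and that $a$ stays bounded.

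Implementations usually update all layers at once and add a small damping to the output block. This is covered too, with thresholds that depend on the initialization.

**Corollary 1 (Simultaneous updates).** *Let Conditions 1 and 2 hold with $m>n+1/\gamma$. For almost every $\theta(0)$, and all sufficiently small $\eta>0$ and $\mu\ge0$, the iteration*
$$(w,a)\leftarrow(w,a)-\eta\big(PJ^\top r,\;H^\top(HH^\top+\mu I)^{-1}r\big)$$
*converges to a regular interpolant, with $\|u(k)-y\|^2\le(1-\eta)^k\|u(0)-y\|^2$.*

Both results are proved in Appendix B.

## 4 Optimizing Networks of Width $n+1$

### 4.1 Problem Setup

Consider a network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$, where $m_L=m$:
$$h_1=\phi(W_1x),\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(2\le l\le L),\qquad f=a^\top h_L .$$
A first-layer bias is obtained by appending a coordinate $1$ to each input. The activation $\phi$ is real analytic on $\mathbb R$ and is not a polynomial, and $\phi'$ has no zeros. Examples are tanh, sigmoid, erf and softplus.

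**Assumption 1.** The inputs $x_i\in\mathbb R^d$ are nonzero, and the $n$ functions $\omega\mapsto\phi(\omega^\top x_i)$ are linearly independent.

With a first-layer bias, this holds for **any distinct inputs**. For tanh it holds without a bias whenever $x_i\ne0$ and $x_i\neq\pm x_j$ for $i\ne j$ (Lemma 3).

### 4.2 Approximate Natural Gradient Descent with K-FAC

Let the $i$th row of $A_l$ be the input to layer $l$ on example $i$, with a $1$ appended if $l\ge2$. Let the $i$th row of $S_l$ be the gradient of $u_i$ with respect to the pre-activations of layer $l$. K-FAC approximates the hidden block of the Fisher matrix by
$$\hat F=\operatorname{blockdiag}_{l\le L}\Big(\tfrac1nA_l^\top A_l\otimes S_l^\top S_l\Big).$$
For the output layer, the same formula gives exactly $H^\top H$. We use
$$P=(\hat F+\lambda I)^{-1},\qquad\lambda=\gamma_0+\gamma\operatorname{tr}(J^\top J), \tag{3}$$
where $\gamma,\gamma_0>0$ may be arbitrarily small. Our main result is the following.

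**Theorem 3 (K-FAC).** *Under Assumption 1, suppose that $m_l\ge m\ge n+1$ for all $l$. Then the network and the preconditioner (3) satisfy Conditions 1 and 2. In particular, for all labels and almost every initialization, the K-FAC flow exists for all time and*
$$\|u(t)-y\|\le e^{-t}\|u(0)-y\|.$$
*The step size $\eta_0$ in Theorem 2 depends only on the architecture, $n$, $\gamma$, $\gamma_0$, upper bounds on $\|\theta(0)\|$ and $\|y\|$, and upper and lower bounds on the $\|x_i\|$.*

Neither the width nor the iteration bound changes as two inputs with different labels approach each other. The proof is in Appendix C.1.

**Remark 1.** The output layer certifies the rate, but it need not do most of the fitting. Take $L=1$ and unit-norm inputs with $A_1^\top A_1=\frac ndI$, as produced by the Forster transform, and suppose that $S_1$ has full row rank. The computation of Zhang et al. [2019] gives, as $\lambda\to0$,
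$$JPJ^\top\to n\,\big(A_1(A_1^\top A_1)^{-1}A_1^\top\big)\odot I=d\,I,$$
where $\odot$ is the Hadamard product. Since $\dot r=-(I+JPJ^\top)r$, the hidden layer then removes the residual $d$ times as fast as the output layer.

**Remark 2.** The proof uses only that $\hat F$ is positive semidefinite, smooth, and quadratic in $a$. It therefore also covers the exact hidden block, its layer-wise and diagonal parts, and $\hat F=0$. The assumption on $\phi'$ serves only to bound $\lambda$ below by a multiple of $\|a\|^2$. Adding $\gamma_0\|a\|^2$ to $\lambda$ covers every non-polynomial analytic activation, including GELU and SiLU.

### 4.3 Exact Natural Gradient Descent

Let $\mathcal J=[J,\;H]$ be the full Jacobian. The exact natural gradient flow is $\dot\theta=-\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}r$. No width gives this flow the guarantee of Theorem 3.

**Theorem 4.** *Let $L=1$, $d=1$ and $n=3$, under Assumption 1. There are labels $y$ and a constant $c_*>0$ such that the following hold for every width $m\ge2$.*

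1. *From a nonempty open set of initializations, the exact natural gradient flow starts with $\operatorname{rank}\mathcal J=3$, keeps $\|r\|\ge c_*$, and reaches a point with $\operatorname{rank}\mathcal J<3$ in finite time.*
2. *For every continuous, symmetric, positive definite $\Pi(\theta)$, solutions of $\dot\theta=-\Pi\mathcal J^\top r$ from a nonempty open set of initializations keep $\|r\|\ge c_*$ forever.*

Part 2 includes gradient flow, damped exact NGD, and K-FAC with all blocks damped. So in Theorem 3 it matters both that the cross terms are discarded and that the output block is undamped. The proof is in Appendix C.2.

### 4.4 Sharpness of the Width

At $m=n$ the matrix $H$ is still invertible at almost every initialization. However, $Z$ now contains hypersurfaces, and the flow can run into them.

**Theorem 5.** *Let $n\ge2$, $L=1$, $d=1$, $\phi=\tanh$, $x_i=i$ and $m=n$. For any $\gamma,\gamma_0>0$, there are labels and a nonempty open set of initializations from which the K-FAC flow (1), (3) ceases to exist in finite time, with the loss bounded away from zero.*

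The proof is in Appendix C.3.

## 5 Conclusion

K-FAC does not need a stable Jacobian. With relative damping on the hidden layers and none on the output layer, one more unit than there are examples suffices for convergence from almost every initialization. This width is sharp, and exact natural gradient flow has no such guarantee at any width.

Our results concern scalar outputs, squared error and analytic activations. They do not cover ReLU, for which $Z$ has interior. We do not bound the size of the limiting weights or the test error, and the open sets in Theorems 4 and 5 may have small Gaussian measure. It remains open whether simultaneous updates admit a step size independent of the conditioning.

## A Proof of Theorem 1

It suffices to treat initializations in a bounded open set $\Theta$. Put
$$R=\sup_\Theta\|r\|,\qquad M=1+\|a\|,\qquad v=PJ^\top r .$$
Let $B\subset\mathbb R^D$ be a closed ball containing every point within $R/(2\sqrt{\gamma\gamma_0})$ of the hidden weights of a point of $\Theta$. Constants $C$ may change from line to line, but they never depend on time or on the initial point in $\Theta$.

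**Lemma 1.** *There is a constant $C_1$ such that the following hold on $B\times\mathbb R^m$.*

1. *$\|P\|\le C_1/M^2$ and $\|\partial^2u/\partial w^2\|\le C_1M$.*
2. *$\|v\|\le\|r\|/(2\sqrt{\gamma\gamma_0})$ and $\|v\|\le C_1\|r\|/M$. The first bound holds for all $w$.*
3. *$\partial v/\partial w=PJ^\top J+\Delta$ with $\|\Delta\|\le C_1\min(1,\|r\|)$. The matrix $PJ^\top J$ has nonnegative eigenvalues, and its trace and norm are at most $1/\gamma$.*

*Proof.* The output $u$ is linear in $a$. So $u$ and its first two derivatives in $w$ are at most $CM$ on $B\times\mathbb R^m$, and $\|r\|\le CM$. Together with Condition 2, this gives part 1 and the second bound in part 2. The first bound follows from $\gamma_0+\gamma\|J\|_F^2\ge2\sqrt{\gamma\gamma_0}\|J\|_F$.

In part 3, $\Delta$ consists of the terms in which the derivative falls on $P$ or $J$. Hence $\|\Delta\|\le C\|r\|/M\le C\min(1,\|r\|)$. Finally, $PJ^\top J$ is a product of two positive semidefinite matrices, and its trace and norm are at most $\|P\|\|J\|_F^2\le1/\gamma$. ∎

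Each submanifold in Condition 1 is a countable union of compact sets. So $Z$ is covered by a countable family $\mathcal K$ of compact null sets, each contained in one such submanifold and inheriting its integer $s$. Note that $m-s\ge2$. For $K\in\mathcal K$, write
$$\rho=\operatorname{dist}(w,K),\qquad\ell=\log(1/\rho).$$

**Lemma 2 (Volume near the singular set).** *For each $K\in\mathcal K$ there are $\rho_0\in(0,1/e)$ and $C$ with the following property. For all $\delta,\tau>0$, the set*
$$E(\delta,\tau)=\{(w,a):0<\rho<\rho_0,\ \ M\rho\ell\le\delta,\ \ \|r\|\le\tau\}$$
*satisfies*
$$\operatorname{vol}E(\delta,\tau)\le\int_{E(\delta,\tau)}\frac{\delta}{M\rho\ell}\,d\theta\le C\,\tau^s\delta^{m-s}.$$

*Proof.* If $s\ge1$, compactness lets us choose $\rho_0$ so that the $s$th singular value of $H(w)$ is at least some $\sigma_0>0$ whenever $\rho\le\rho_0$. If $s=0$, any $\rho_0\in(0,1/e)$ will do.

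Fix $w$ with $0<\rho<\rho_0$, and expand $a$ in an orthonormal basis of right singular vectors of $H(w)$. The constraint $\|Ha-y\|\le\tau$ confines each of the first $s$ coordinates to an interval of length at most $2\tau/\sigma_0$. Every other coordinate has absolute value at most $\delta/(\rho\ell)$. Therefore
$$\operatorname{vol}E(\delta,\tau)\le C\tau^s\delta^{m-s}\int_{0<\rho<\rho_0}\frac{dw}{(\rho\ell)^{m-s}} .$$

Since $K$ is a compact subset of a submanifold of codimension at least $m-s$, the set $\{w:\rho\le e^{-j}\}$ has volume at most $Ce^{-j(m-s)}$. On the shell $e^{-j-1}<\rho\le e^{-j}$ we have $\rho\ell\ge je^{-j-1}$. The last integral is thus at most $C\sum_{j\ge1}j^{-(m-s)}<\infty$. This gives $\operatorname{vol}E(\delta,\tau)\le C\tau^s\delta^{m-s}$.

Splitting according to the dyadic size of $M\rho\ell$ and using $m-s\ge2$ again,
$$\int_{E(\delta,\tau)}\frac\delta{M\rho\ell}\,d\theta\le\sum_{j\ge0}2^{j+1}\operatorname{vol}E(2^{-j}\delta,\tau)\le C\tau^s\delta^{m-s}.$$
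The first inequality of the lemma holds because the integrand is at least $1$. ∎

We now prove the theorem in four steps.

**Step 1: bounds while the flow exists.** The vector field (1) is $C^1$ on $\{w\notin Z\}$. For $\theta(0)\in\Theta$ with $w(0)\notin Z$, let $[0,T)$ be the maximal interval of existence. Since $HH^\dagger=I$,
$$\frac d{dt}\tfrac12\|r\|^2=-\|r\|^2-r^\top JPJ^\top r\le-\|r\|^2 .$$
Hence $\|r(t)\|\le e^{-t}\|r(0)\|$ on $[0,T)$. By Lemma 1, the path of $w$ has length at most $R/(2\sqrt{\gamma\gamma_0})$. It stays in $B$ and has a limit $w_*$ as $t\to T$.

Suppose that $w_*\notin Z$. Then $H^\dagger$ is bounded along the trajectory, so $\|\dot a\|$ is at most a multiple of $e^{-t}$ and $a$ converges too. If $T$ were finite, the solution could be continued. So $T=\infty$ and the limit is a regular interpolant. It remains to exclude $w_*\in Z$.

**Step 2: compression of volume.** By Lemma 1, the divergence of (1) along a trajectory is
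$$-\operatorname{tr}(H^\dagger H)-\operatorname{tr}(PJ^\top J)-\operatorname{tr}\Delta\ \ge\ -n-1/\gamma-Ce^{-t}.$$
By Liouville's formula, the injective $C^1$ map $\theta(0)\mapsto\theta(t)$ has Jacobian determinant at least $C^{-1}e^{-(n+1/\gamma)t}$ on the open set $\Theta\cap\{T>t\}$. For every measurable $g\ge0$ we obtain
$$\int_{\Theta\cap\{T>t\}}g(\theta(t))\,d\theta(0)\le Ce^{(n+1/\gamma)t}\int g\,d\theta. \tag{4}$$

**Step 3: approach to one compact set.** Fix $K\in\mathcal K$ and $\varepsilon\in(0,1)$, and define
$$\psi=\log\log\frac1{\min(\rho,\rho_0)},\qquad\delta_t=e^{-(1-\varepsilon)t},\qquad g_t=\frac{\delta_t}{M\rho\ell}\,\mathbf 1_{E(\delta_t,\,Re^{-t})}.$$
As long as $\rho>0$, the function $\psi(w(t))$ is locally Lipschitz in $t$. For almost every such $t$, Lemma 1 gives
$$|\dot\psi|\le\mathbf 1_{\rho<\rho_0}\frac{\|v\|}{\rho\ell}\le Ce^{-\varepsilon t}\,\mathbf 1_{\rho<\rho_0}\frac{\delta_t}{M\rho\ell}\le Ce^{-\varepsilon t}\big(1+g_t(\theta(t))\big). \tag{5}$$
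The last inequality holds because $\|r(t)\|\le Re^{-t}$. Thus, if $\rho<\rho_0$, either $\theta(t)\in E(\delta_t,Re^{-t})$ or $M\rho\ell>\delta_t$.

By (4) and Lemma 2,
$$\int_{\Theta\cap\{T>t\}}g_t(\theta(t))\,d\theta(0)\le Ce^{(n+1/\gamma)t}e^{-st}e^{-(1-\varepsilon)(m-s)t}\le Ce^{(n+1/\gamma-(1-\varepsilon)m)t}. \tag{6}$$

**Step 4: conclusion.** The right side of (6) is integrable on bounded intervals. By Tonelli's theorem, almost every $\theta(0)\in\Theta$ has $w(0)\notin K$ and
$$\int_0^{\min(T,j)}g_t(\theta(t))\,dt<\infty\qquad\text{for every integer }j\ge1 .$$
Integrate (5) up to the first time, if any, at which $w$ meets $K$. This bounds $\psi$, so there is no such time, and $\rho$ is bounded away from zero on each interval $[0,\min(T,j))$. In particular, if $T<\infty$ then $w_*\notin K$.

The family $\mathcal K$ is countable and covers $Z$. So for almost every initialization, $T<\infty$ implies $w_*\notin Z$, which contradicts Step 1. This proves the first statement.

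If $m>n+1/\gamma$, choose $\varepsilon$ with $(1-\varepsilon)m>n+1/\gamma$. Then (6) is integrable on $[0,\infty)$. The same argument bounds $\psi$ on $[0,\infty)$ for almost every initialization and every $K$. Hence $w_*\notin Z$, and Step 1 gives the second statement. ∎

## B Proofs for Section 3.1

### B.1 Proof of Theorem 2

We keep the notation of Appendix A. Put $q=1-\eta$, and require $\eta\le\min\{1/2,\gamma/2,1/(4C_1)\}$.

**The hidden step does not increase the loss.** Suppose that $\|r\|\le R$ and that $w$ and $w-\eta v$ lie in $B$. Let $Q=r^\top JPJ^\top r$. Since $\|JPJ^\top\|\le1/\gamma$,
$$0\le Q\le R^2/\gamma,\qquad\|Jv\|^2\le Q/\gamma,\qquad\|v\|^2\le\|P\|Q\le C_1Q/M^2 .$$
By Taylor's theorem, the residual after the hidden step is $\tilde r=r-\eta Jv+e$ with $\|e\|\le C_1M\eta^2\|v\|^2\le C_1^2\eta^2Q$. Also $\|r-\eta Jv\|^2\le\|r\|^2-\frac32\eta Q$. Therefore
$$\|\tilde r\|^2\le\|r\|^2-\eta Q\big(\tfrac32-2RC_1^2\eta-C_1^4R^2\eta^3/\gamma\big)\le\|r\|^2$$
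for $\eta\le\eta_0$, where $\eta_0$ depends only on $\gamma$, $R$ and $C_1$.

If $w(k+1)\notin Z$, the output step multiplies $\tilde r$ by exactly $q$. Let $\Theta_k\subset\Theta$ be the open set of initializations for which $w(1),\dots,w(k)\notin Z$. We have $\sum_j\eta q^jR=R$. So Lemma 1 and induction show that, on $\Theta_k$, $\|r(k)\|\le q^k\|r(0)\|$ and $w(0),\dots,w(k+1)\in B$.

**Compression of volume.** Since $\eta\|\partial v/\partial w\|\le3/4$ and $B$ is convex, the hidden step is injective on $B\times\mathbb R^m$. We have $\det(I-\eta PJ^\top J)\ge1-\eta/\gamma$ and $\|(I-\eta PJ^\top J)^{-1}\|\le2$. So the Jacobian determinant of this step is at least
$$(1-\eta/\gamma)(1-2\eta\|\Delta\|)^D\ge(1-\eta/\gamma)\,e^{-4DC_1\eta\|r\|}.$$
The output step fixes $w$ and is an affine bijection in $a$, with determinant $\det(I-\eta H^\dagger H)=q^n$.

Write $\tilde\theta(k)=(w(k+1),a(k))$ for the state between the two steps. For every measurable set $U$,
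$$\operatorname{vol}\{\theta(0)\in\Theta_k:\tilde\theta(k)\in U\}\le C\big[(1-\eta/\gamma)q^n\big]^{-k}\operatorname{vol}U. \tag{7}$$
Take $U=K\times\mathbb R^m$ for $K\in\mathcal K$. By induction on $k$, almost every trajectory avoids every such $K$, and hence $Z$, at every step. This proves the loss bound.

**Convergence of the weights.** By Lemma 1, $w(k)$ converges to some $w_*$. Choose $\varepsilon\in(0,1)$ with $q^{(1-\varepsilon)m-n}<1-\eta/\gamma$, and fix $K\in\mathcal K$. By (7) and Lemma 2, the initializations with $\tilde\theta(k)\in E(q^{(1-\varepsilon)k},Rq^k)$ have volume at most
$$C\left(\frac{q^{(1-\varepsilon)m-n}}{1-\eta/\gamma}\right)^k .$$
By the Borel–Cantelli lemma, almost every trajectory has this property for only finitely many $k$.

Write $\rho_k=\operatorname{dist}(w(k),K)>0$, $\ell_k=\log(1/\min(\rho_k,\rho_0))$ and $M_k=1+\|a(k)\|$. The residual at $\tilde\theta(k)$ has norm at most $Rq^k$. So for large $k$, if $\rho_{k+1}<\rho_0$, then $M_k\rho_{k+1}\ell_{k+1}>q^{(1-\varepsilon)k}$, and hence
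$$\rho_k\le\rho_{k+1}+Cq^k/M_k\le\rho_{k+1}\big(1+Cq^{\varepsilon k}\ell_{k+1}\big).$$
Taking logarithms gives $(1-Cq^{\varepsilon k})\ell_{k+1}\le\ell_k$. This inequality also holds if $\rho_{k+1}\ge\rho_0$, because then $\ell_{k+1}\le\ell_k$.

Since $\sum_kq^{\varepsilon k}<\infty$, the sequence $\ell_k$ is bounded, so $w_*\notin K$. Thus $w_*\notin Z$ for almost every initialization. The matrices $H_k^\dagger$ are then bounded, and $a(k)$ converges. ∎

### B.2 Proof of Corollary 1

By Theorem 1, for almost every initialization the closure $\Gamma$ of the trajectory of (1) is a compact subset of $\{w\notin Z\}$. Let $\Gamma_\delta$ denote its closed $\delta$-neighborhood, and choose $\delta$ so that $\Gamma_{3\delta}\subset\{w\notin Z\}$.

Write the iteration as $\theta\leftarrow\theta+\eta V_\mu(\theta)$. On $\Gamma_{3\delta}$, the fields $V_\mu$ converge uniformly to (1) as $\mu\to0$. For small $\mu$ and some $C_2$, they satisfy
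$$\|V_\mu\|\le C_2\|r\|,\qquad r^\top[J,\;H]V_\mu\le-\tfrac34\|r\|^2 .$$
By Taylor's theorem, for small $\eta$ a step from a point of $\Gamma_{2\delta}$ multiplies $\|r\|^2$ by at most $1-\frac32\eta+O(\eta^2)\le1-\eta$.

Choose $t_1$ so that the flow has $2C_2\|r(t_1)\|<\delta/2$, and let $k_1=\lceil t_1/\eta\rceil$. Euler's method converges on bounded time intervals. So for small $\eta$ and $\mu$, the iterates up to $k_1$ lie in $\Gamma_\delta$, and $2C_2\|r(k_1)\|<\delta$. By induction, the later steps have total length at most
$$\sum_{j\ge0}\eta C_2(1-\eta)^{j/2}\|r(k_1)\|\le2C_2\|r(k_1)\|<\delta .$$
All iterates therefore remain in $\Gamma_{2\delta}$, obey the loss bound, and converge. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

We need two elementary facts about analytic functions.

**Lemma 3.** *If $z_1,\dots,z_n$ are distinct, the functions $(\omega,b)\mapsto\phi(\omega^\top z_i+b)$ are linearly independent. If $x_i\ne0$ and $x_i\ne\pm x_j$ for $i\neq j$, so are the functions $\omega\mapsto\tanh(\omega^\top x_i)$.*

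*Proof.* Choose a vector $e$ for which the numbers $\tau_i=e^\top z_i$ are distinct. Differentiating $\sum_i\beta_i\phi(t\tau_i+b)\equiv0$ a total of $k$ times at $t=0$ gives $\phi^{(k)}(b)\sum_i\beta_i\tau_i^k=0$. Since $\phi$ is not a polynomial, $\sum_i\beta_i\tau_i^k=0$ for every $k$. The Vandermonde determinant gives $\beta=0$.

For the second claim, choose $e$ so that the numbers $\tau_i=e^\top x_i$ are nonzero and have distinct squares. All odd Taylor coefficients of tanh are nonzero, so $\sum_i\beta_i\tau_i^{2k+1}=0$ for every $k$. Again $\beta=0$. ∎

**Lemma 4.** *Let $O$ be an open subset of a Euclidean space. Let $G(w',\omega)$ be analytic on $O\times\mathbb R^p$, with $G(w',\cdot)\not\equiv0$ for each $w'\in O$. Then*
$$\{(w',\omega_1,\dots,\omega_j):G(w',\omega_k)=0\text{ for all }k\}$$
*is covered by countably many submanifolds of $O\times(\mathbb R^p)^j$ of codimension $j$.*

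*Proof.* At a point of this set, $G(w',\cdot)$ vanishes to finite order at each $\omega_k$. So there are multi-indices $\nu_k$ with
$$\partial_\omega^{\nu_k}G(w',\omega_k)=0,\qquad\nabla_\omega\partial_\omega^{\nu_k}G(w',\omega_k)\ne0\qquad(k=1,\dots,j).$$
For fixed $(\nu_1,\dots,\nu_j)$, these relations define a submanifold of codimension $j$. Indeed, the derivative of the $j$ equations with respect to $(\omega_1,\dots,\omega_j)$ is block diagonal with nonzero rows. There are countably many choices of the $\nu_k$. ∎

**Condition 1.** Put $h_0(x)=x$, and let $z_i^l$ be the $i$th row of $A_l$. Assumption 1 implies that the inputs are distinct. Let $w\in Z$. There are two cases.

*Case 1: $h_{L-1}(x_i)=h_{L-1}(x_j)$ for some $i\ne j$.* Let $l\ge1$ be the first layer at which these two representations agree. Let $w'$ collect all hidden weights outside layer $l$, and let $O=\{w':z_i^l\ne z_j^l\}$. The weight vector of each of the $m_l$ units in layer $l$ is a zero of
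$$G(w',\omega)=\phi(\omega^\top z_i^l)-\phi(\omega^\top z_j^l).$$
For $w'\in O$, this is not identically zero in $\omega$, by Assumption 1 if $l=1$ and by Lemma 3 otherwise. Lemma 4 covers these points by submanifolds of codimension $m_l\ge m$. We assign them $s=0$.

*Case 2: the vectors $z_i^L$ are distinct.* Let $s=\operatorname{rank}H(w)<n$. Choose a nonzero $s\times s$ minor of $H(w)$, where the empty minor equals $1$, and one further row $i$. Let $w'$ collect the earlier layers and the $s$ units that appear in the minor. Let $O$ be the open set on which the minor is nonzero and the $z_j^L$ are distinct.

Border the minor with row $i$ and with the column $(\phi(\omega^\top z_j^L))_j$, and call the resulting determinant $G(w',\omega)$. It is a linear combination of the functions $\phi(\omega^\top z_j^L)$, and the coefficient for $j=i$ is the chosen minor, up to sign. So $G(w',\cdot)\not\equiv0$ on $O$, again by Assumption 1 or Lemma 3. Because $H(w)$ has rank $s$, the weight vector of each of the other $m-s$ units is a zero of $G(w',\cdot)$. Lemma 4 covers these points by submanifolds of codimension $m-s$, on which $\operatorname{rank}H\ge s$.

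Each case involves finitely many choices of indices, so Condition 1 holds.

**Condition 2.** Since $\hat F\succeq0$, we have $\|P\|\le1/\lambda$, which is the first requirement. Now let $w$ range over a compact set. The gradient of $u_1$ with respect to the weight vector $\omega_k$ of unit $k$ in layer $L$ is $a_k\phi'(\omega_k^\top z_1^L)z_1^L$. Here $\phi'$ has no zeros, and $z_1^L$ either equals $x_1\ne0$ or has a coordinate equal to $1$. Hence $\|J\|_F^2\ge\|a\|^2/C$, and so $\lambda\ge M^2/C$.

The matrices $J$ and $S_l$ are linear in $a$, and $A_l$ does not depend on $a$. So $\|\partial(\hat F+\lambda I)/\partial w\|\le CM^2$. It follows that
$$\|P\|\le C/M^2,\qquad\|\partial P/\partial w\|\le\|P\|^2\cdot CM^2\le C/M^2 .$$

These constants, and therefore $R$, $B$ and $C_1$, can be chosen in terms of the quantities listed in the theorem alone. Appendix B.1 shows that $\eta_0$ depends only on $\gamma$, $R$ and $C_1$. ∎

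### C.2 Proof of Theorem 4

Let $c(\omega)=(\phi(\omega x_i))_{i\le3}$, so that $u=\sum_ka_kc(w_k)$.

**Coordinates.** The components of $c$ are analytic and linearly independent, so their Wronskian is nonzero at some $\omega_*$. Let $\Lambda$ be the linear map that sends $c(\omega_*),c'(\omega_*),c''(\omega_*)$ to the standard basis. Near $\omega_*$ we can write
$$\Lambda c(\omega)=c_0(\omega)\big(1,\ \xi(\omega),\ \chi(\xi(\omega))\big).$$
Here $c_0>0$, the function $\xi$ is a local coordinate with $\xi(\omega_*)=0$, and $\chi''(0)=1$. We stay in a neighborhood where $\frac12\le\chi''\le2$.

Near $u_*=c(\omega_*)$, write $\Lambda u=(U_1,U_2,U_3)$ and use the output coordinates
$$\alpha=U_1,\qquad\bar\xi=U_2/U_1,\qquad g=U_3/U_1-\chi(U_2/U_1).$$
Let $\theta_*$ be the point with $w_k=\omega_*$ and $a_k=1/m$ for all $k$. Near it, use the parameter coordinates $\alpha_k=a_kc_0(w_k)$ and $\xi_k=\xi(w_k)$. With $\pi_k=\alpha_k/\alpha$, the network map becomes
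$$\alpha=\sum_k\alpha_k,\qquad\bar\xi=\sum_k\pi_k\xi_k,\qquad V:=g(u(\theta))=\sum_k\pi_k\chi(\xi_k)-\chi(\bar\xi).$$
Put $\sigma^2=\sum_k\pi_k(\xi_k-\bar\xi)^2$. Taylor's theorem gives $\sigma^2/4\le V\le\sigma^2$. In particular, $V\ge0$.

**Labels.** Let $y=u_*-\varepsilon\nabla g(u_*)$. If $u$ is near $u_*$ and $g(u)\ge0$, then $\nabla g(u_*)^\top(u-u_*)\ge-C\|u-u_*\|^2$. Consequently,
$$\|u-y\|^2\ge\|u_*-y\|^2+(1-2C\varepsilon)\|u-u_*\|^2 .$$
Fix $0<\varepsilon<1/(2C)$, which does not depend on $m$, and let $c_*=\|u_*-y\|>0$. Then $\|r\|\ge c_*$ near $\theta_*$, with equality at $\theta_*$. From here on, constants may depend on $m$.

**Part 1.** Consider three directions in parameter space, and the rates at which they change $(\alpha,\bar\xi,V)$.

- Scaling, $\dot\alpha_k=\alpha_k$, has bounded norm and gives $(\alpha,0,0)$.
- Translation, $\dot\xi_k=1$, has bounded norm and gives $(0,1,O(1))$.
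- Spreading, $\dot\xi_k=\xi_k-\bar\xi$, has norm at most $C\sigma$. It fixes $\alpha$ and $\bar\xi$, and gives $\dot V=\sum_k\pi_k\chi'(\xi_k)(\xi_k-\bar\xi)\ge\sigma^2/2$.

So, in a small ball around $\theta_*$, wherever $V>0$ every unit output vector has a preimage under $\mathcal J$ of norm at most $C/\sigma$. Thus $\mathcal J$ has rank $3$ there. The natural gradient is the preimage of least norm, so $\|\dot\theta\|\le CV^{-1/2}$.

Along the flow we have $\dot u=y-u$. After shrinking the ball,
$$\dot V=\nabla g(u)^\top(y-u)\le-\tfrac12\varepsilon\|\nabla g(u_*)\|^2 .$$
While the trajectory stays in the ball with $V>0$, its duration is therefore at most $CV(0)$. Its length is at most
$$C\int_0^{V(0)}V^{-1/2}\,dV=2C\sqrt{V(0)}.$$

The points sufficiently close to $\theta_*$ with $V>0$ form an open set, which is nonempty because $m\ge2$. From such a point, the trajectory cannot leave the ball, and it converges in finite time to a point with $V=0$. There all the $w_k$ are equal, so the columns of $\mathcal J$ lie in the span of $c(w_1)$ and $c'(w_1)$.

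**Part 2.** We use the standard stability argument for minima of analytic functions [Absil and Kurdyka, 2006]. The function $\mathcal E=\frac12(\|r\|^2-c_*^2)$ is analytic, nonnegative near $\theta_*$, and zero at $\theta_*$. By Łojasiewicz's gradient inequality, there is $\kappa\in(0,1)$ with $\|\nabla\mathcal E\|\ge\mathcal E^\kappa/C$ in a ball around $\theta_*$.

On this ball, the eigenvalues of $\Pi$ are bounded above and away from zero. So, while $\mathcal E>0$,
$$-\frac d{dt}\mathcal E^{1-\kappa}=(1-\kappa)\,\mathcal E^{-\kappa}\,\nabla\mathcal E^\top\Pi\nabla\mathcal E\ge\|\dot\theta\|/C .$$
Once $\mathcal E=0$, it stays zero and the trajectory is stationary. The total length is thus at most $C\mathcal E(\theta(0))^{1-\kappa}$. Trajectories that start close enough to $\theta_*$ never leave the ball. ∎

### C.3 Proof of Theorem 5

Let $x=(1,\dots,n)^\top$ and $c(\omega)=\tanh(\omega x)$, applied entrywise. By Lemma 3, the vectors $c(\omega)$ span $\mathbb R^n$. So we can choose $w_2^*,\dots,w_n^*$ for which
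$$Y_*=[\,x,\ c(w_2^*),\ \dots,\ c(w_n^*)\,]$$
is invertible. The entries of $c(w_2^*)$ are nonzero and share a sign, so $x^\top c(w_2^*)\ne0$. Hence we can choose $y=x+\tau c(w_2^*)$, with $\tau\in\mathbb R$, such that
$$(Y_*^{-1}y)_1=1,\qquad x^\top y=-2(1+\gamma)\|x\|^2 .$$

Use the coordinates $b=a_1w_1$, $\varepsilon=1/a_1$ and $\zeta=(w_k,a_k)_{k\ge2}$. Let $\zeta_*=(w_k^*,0)_{k\ge2}$, and consider
$$U_\delta=\{0<b<\delta,\ \ 0<\varepsilon<\delta,\ \ \|\zeta-\zeta_*\|<\delta\}.$$
All limits below are uniform on $U_\delta$ as $\delta\to0$. We have
$$H=Y\operatorname{diag}(w_1,1,\dots,1),\qquad Y=[\,c(w_1)/w_1,\ c(w_2),\ \dots,\ c(w_n)\,]\to Y_* .$$
So $H$ is invertible on $U_\delta$ for small $\delta$. Also $u=Y(b,a_2,\dots,a_n)^\top\to0$, and hence $r\to-y$.

The output update gives
$$w_1\dot a_1=-(Y^{-1}r)_1\to1,$$
and $\dot a_2,\dots,\dot a_n$ are bounded.

For the hidden update, let $\mathbf 1$ be the all-ones vector. We have $A_1=x$, $\varepsilon S_1\to\mathbf 1e_1^\top$ and $\varepsilon J\to xe_1^\top$. Therefore $\varepsilon^2(\hat F+\lambda I)\to\|x\|^2(e_1e_1^\top+\gamma I)$, and
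$$a_1\dot w=-\big[\varepsilon^2(\hat F+\lambda I)\big]^{-1}(\varepsilon J)^\top r\ \to\ \frac{x^\top y}{(1+\gamma)\|x\|^2}\,e_1=-2e_1 .$$

It follows that $\dot b=w_1\dot a_1+a_1\dot w_1\to-1$. Fix $\delta$ so small that, on $U_\delta$ and for some $C\ge1$,
$$\dot b\le-\tfrac12,\qquad\dot\varepsilon<0,\qquad\|\dot\zeta\|\le C,\qquad\|r\|\ge\|y\|/2 .$$

Start in the open subset of $U_\delta$ where $\|\zeta-\zeta_*\|<\delta/2$ and $b<\delta/(4C)$. Both $b$ and $\varepsilon$ decrease, and up to time $2b(0)$ the vector $\zeta$ moves by less than $\delta/2$. While the solution exists, $\varepsilon$ cannot vanish because $a_1$ is finite. Nor can $b$ vanish, because $b=0$ gives $w_1=0$ and a singular $H$. So the solution stays in $U_\delta$ for as long as it exists within $[0,2b(0)]$. Since $\dot b\le-\frac12$ there, it must cease to exist by time $2b(0)$. ∎
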